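\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usetikzlibrary{petri}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\ar}{\operatorname{ar}}
\newcommand{\emb}{\trianglelefteq}
\newcommand{\bme}{\trianglerighteq}
\newcommand{\pl}[1]{\mathit{#1}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\title{Bounded Skeletons for Invariants of Symmetric Nets:\\ A Decidability Border}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skeleton of a coloured Petri net forgets all colours, and the unfolding keeps all of them.
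Between the two lie the skeletons obtained by splitting each place into $k$ pieces.
Consider a symmetric net with one colour class of size $n$, whose transitions move a fixed number of tokens, and an invariant on token counts.
Let $\sk(n)$ be the least $k$ for which such a skeleton proves the invariant.
We ask whether $\sk(n)$ is bounded for large $n$.
Our main result concerns nets whose guards test only equality, whose tokens are tuples of at most $r$ colours, and whose initially marked places have arity at most one.
For these nets the question is decidable and Ackermann-complete, although it is undecidable whether the invariant holds for all $n$.
They also exhibit a gap: on each residue class of some modulus, for large $n$, either an explicit bounded splitting works or $\sk(n)\ge(\log^{(r-1)}n)^{\varepsilon}$.
The number of logarithms is optimal.
With order guards, the question is decidable for coverability invariants and for initial markings independent of $n$, and undecidable for general invariants once unary places may be marked.
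It is also undecidable with a successor function and a constant, and for general invariants with initially marked binary places.
\end{abstract}

\section{Introduction}\label{sec:intro}

A coloured Petri net is usually verified through its unfolding, whose size grows with the colour domains.
The \emph{skeleton}, in which every token is black, keeps its number of places and transitions.
Wallner and Wolf~\cite{WW} built a model checking method on this fact, and it answers queries about nets that are too large to be unfolded.
They also fold place/transition nets into coloured nets, so that a partition of the places gives rise to a skeleton.

The skeleton may violate an invariant that the coloured net satisfies.
One can then retain some colour information: split each place into a few pieces, and forget only the difference between tokens in the same piece.
With one piece per place we get the skeleton.
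With one piece per colour we get the unfolding, which proves every true invariant.
The method keeps its advantage if the number of pieces can be chosen independently of the size $n$ of the colour domain.
Whether this is possible depends on the invariant.

\begin{example}\label{ex:ticket}
The net in Figure~\ref{fig:ticket} starts with one job of each of $n$ colours and with $j$ black tickets, where $1\le j<n$.
A ticket buys a pass for any colour, and a pass allows jobs of that colour to be done.
Both $\pl{job}\ge1$ and $\pl{done}\le j$ are invariants.
The skeleton violates both, since there a single pass clears all jobs.

Divide the colours into $j+1$ nonempty groups, and split $\pl{pass}$ and $\pl{job}$ accordingly.
Some group never receives a pass, so this skeleton proves $\pl{job}\ge1$ for every $n>j$.
In contrast, a proof of $\pl{done}\le j$ needs at least $n/j$ pieces, because one pass clears an entire piece of $\pl{job}$.
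\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,auto]
\node[place,label=below:$\pl{ticket}$] (ti) at (0,0) {$j$};
\node[transition] (t1) at (1.8,0) {};
\node[place,label=below:$\pl{pass}$] (pa) at (3.6,0) {};
\node[transition] (t2) at (5.8,0) {};
\node[place,label=right:$\pl{job}$] (jo) at (5.8,1.4) {\small all};
\node[place,label=below:$\pl{done}$] (dn) at (7.6,0) {};
\draw[->] (ti) -- (t1);
\draw[->] (t1) -- node{$x$} (pa);
\draw[->] (pa) to[bend left=15] node{$x$} (t2);
\draw[->] (t2) to[bend left=15] node{$x$} (pa);
\draw[->] (jo) -- node{$x$} (t2);
\draw[->] (t2) -- (dn);
\end{tikzpicture}
\caption{A net in which $\pl{job}\ge 1$ has a bounded skeleton proof and $\pl{done}\le j$ has none.}
\label{fig:ticket}
\end{figure}

Let $\sk(n)$ be the least number of pieces per place that suffices for a given invariant.
We call the invariant \emph{scalable} if $\sk(n)$ is bounded for large $n$, and we ask whether scalability can be decided.
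The splitting is unrestricted: it may be chosen anew for each $n$, and it need not respect the symmetries of the net.

We answer this question for symmetric nets with one colour class whose transitions move a fixed number of tokens, and for invariants built from linear inequalities on token counts.
The answer depends on the guards and on the \emph{degree} of the net, which is the largest arity of an initially marked place.
It is shown in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
guards & degree $0$, or coverability & degree $\le1$ & any degree\\ \hline
equality & decidable & \textbf{Ackermann-complete} & undecidable\\
order & decidable & undecidable & undecidable\\
successor and $0$ & undecidable & undecidable & undecidable
\end{tabular}
\caption{Deciding scalability. The last two columns allow arbitrary invariants on token counts.}
\label{tab}
\end{table}

The main result is the bold entry (Theorem~\ref{thm:decide}).
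It covers systems of $n$ named processes that create and exchange arbitrary tuples of names.
In this class it is undecidable whether an invariant holds for all $n$, but we can decide whether bounded skeletons prove it.
For the same class we prove a gap (Theorem~\ref{thm:gap}).
If tokens have at most $r$ entries, then on each residue class of some modulus, for large $n$, either an explicit bounded splitting works or $\sk(n)\ge(\log^{(r-1)}n)^\varepsilon$.
Here $\log^{(i)}$ is the $i$-fold binary logarithm, and $\log^{(0)}n=n$.

Ramsey's theorem provides a small set of colours on which a given splitting is regular.
That is enough for the decidable entries of the first column.
It is not enough in degree one: to violate an invariant such as $\pl{job}\ge1$, a run has to deal with all $n$ colours, however irregularly they are split.
We assemble such a run from one base run and many copies of two extensions of it.
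One extension serves a single new colour.
The other serves a large group of new colours and uses comparatively few old ones.
We show that an invariant fails to be scalable exactly if such a triple of runs exists.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:basic} fixes the definitions.
Section~\ref{sec:runs} provides the facts about runs that we need.
Section~\ref{sec:eq} proves the gap, and Section~\ref{sec:check} gives the decision procedure.
Section~\ref{sec:ext} completes the table.

\section{Related work}\label{sec:related}

The skeleton goes back to Vautherin~\cite{Vau}, and Findlow~\cite{Fin} characterised when it preserves deadlocks.
Wallner and Wolf~\cite{WW} give conditions under which it preserves $\mathit{ACTL}^*$.
They propose splitting places as future work, with the aim of preserving deadlocks.
Bilgram et al.~\cite{Bil} merge the colours of one given net so that the result is bisimilar to it.
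Forgetting the identity of processes, except possibly for a few, is also the idea of counter abstraction~\cite{GS} and data type reduction~\cite{McM}.
These works construct particular abstractions.
We know of no earlier study of whether some skeleton of bounded size succeeds.

The closest result is due to Klin, Kopczy\'nski, Ochremiak and Toru\'nczyk~\cite{KKOT}: if a constraint system definable over infinitely many atoms has a solution in a finite template, then it has an order-invariant one.
The same use of Ramsey's theorem appears for local algorithms~\cite{NS} and for canonical functions~\cite{BPT}.
Theorem~\ref{thm:order} transfers this argument to nets, and we claim little novelty for it.
The argument yields one best splitting, and in degree one no such splitting exists (see the end of Section~\ref{sec:order}).

The embedding of runs and its amalgamation property are due to Jan\v{c}ar~\cite{Jan} and Leroux~\cite{Ler11}.
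Anand et al.~\cite{ASSZ} use them as a general tool for unboundedness problems of a single system.
Our upper bound uses the decomposition of Mayr, Kosaraju and Lambert in the version of Leroux and Schmitz~\cite{LS19}.
The sources of the remaining standard constructions are named where we use them.

\section{Basic definitions}\label{sec:basic}

A \emph{P/T net} has finite sets of places and transitions, and each transition $t$ has multisets $\mathrm{pre}(t)$ and $\mathrm{post}(t)$ of places.
We write $t$ as $\mathrm{pre}(t)\to\mathrm{post}(t)$ and use the usual firing rule.
A \emph{morphism} $\mu$ maps places to places and transitions to transitions such that $\mathrm{pre}(\mu(t))=\mu(\mathrm{pre}(t))$ and $\mathrm{post}(\mu(t))=\mu(\mathrm{post}(t))$, where $\mu$ acts additively on multisets.
It maps firing sequences to firing sequences.
Let $[n]=\{0,\dots,n-1\}$.

\begin{definition}[Scheme]
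A \emph{scheme} $C$ has a finite set $P$ of places, each with an arity $\ar(p)\in\Nat$ and an initial multiplicity $\iota(p)\in\Nat$, and a finite set of transitions.
A transition has a list of variables, a guard, and input and output multisets of atoms $p(x_1,\dots,x_{\ar(p)})$ over these variables.
Guards are Boolean combinations of tests.
An \emph{equality scheme} uses only tests $x=y$.
An \emph{order scheme} may also use $x<y$.
A \emph{successor scheme} may in addition use $x=0$ and $y=x{+}{+}$.
The \emph{degree} of $C$ is the largest arity of a place with $\iota(p)>0$, or $0$ if there is none.
\end{definition}

Throughout, $r\ge1$ bounds the arities, and $v\ge r$ bounds the number of variables of a transition.
The construct \emph{all} occurs in initial markings only, and not on arcs.

\begin{definition}[Unfolding]
The \emph{unfolding} $U_n$ of $C$ has a place $(p,\bar a)$ with $\iota(p)$ initial tokens for each $p\in P$ and $\bar a\in[n]^{\ar(p)}$.
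It has a transition $(t,\alpha)$ for each assignment $\alpha$ of colours from $[n]$ to the variables of $t$ that satisfies the guard, with ${+}{+}$ read modulo $n$.
Its arcs are obtained by applying $\alpha$ to the atoms of $t$.
\end{definition}

As in~\cite{WW}, an atomic proposition is a linear inequality on the total numbers of tokens on the places in $P$.
A Boolean combination of such propositions defines a set $\Phi\subseteq\Nat^P$.
A marking is \emph{bad} if its vector of totals lies in $\Phi$, and the \emph{invariant} is $\mathbf{AG}\,\neg\Phi$.
It is a \emph{coverability invariant} if $\Phi$ is upward closed.

\begin{definition}[Folding, Skeleton Number]
A \emph{$k$-folding} of $U_n$ is a map $f$ from its places to $[k]$.
Its \emph{skeleton} $U_n/f$ has the places $P\times[k]$ and the transitions of $U_n$.
Its arcs and initial marking are the images of those of $U_n$ under $(p,\bar a)\mapsto(p,f(p,\bar a))$.
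The folding \emph{proves} the invariant if $U_n/f$ reaches no bad marking, and it \emph{fails} otherwise.
The \emph{skeleton number} $\sk(n)$ is the least $k$ such that some $k$-folding of $U_n$ proves the invariant, or $\infty$ if there is none.
The invariant is \emph{scalable} if $\limsup_n\sk(n)<\infty$.
\end{definition}

There is a morphism from $U_n$ to $U_n/f$, so $\sk(n)$ is finite exactly if the invariant holds in $U_n$.
Deadlocks play no role for invariants.
The ordinary skeleton is the case $k=1$.
The foldings of~\cite{WW} may also merge different places of $C$.
Separating them again cannot destroy a proof, so this changes the least number of places by a factor of at most $|P|$.

\begin{example}\label{ex:symmetry}
Let $\pl{start}$ hold one black token, and consider the transitions $\pl{start}\to2p(x,y)$ and $p(x,y)+p(y,x)\to\pl{bad}$, both with guard $x\ne y$.
The $2$-folding that records whether $x<y$ proves $\pl{bad}=0$.
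Every folding that keeps all $(p,a,b)$ with $a\ne b$ together fails.
This includes the result of the partition refinement in~\cite{WW}, which never separates places that a permutation of the colours exchanges.
So a good folding may have to use an order that the net does not mention.
\end{example}

\begin{lemma}[Empty Target]\label{lem:normal}
By adding nullary places and unguarded transitions, one can achieve $\Phi=\{0\}$ in elementary time, without changing which foldings prove the invariant.
\end{lemma}

\begin{proof}
Write $\Phi$ as a finite union of linear sets $b_i+\sum_j\Nat\,d_{ij}$.
For each $p\in P$ add a nullary place $\hat p$ and the transition $p(x_1,\dots,x_{\ar(p)})\to\hat p$.
Add a place $\pl{go}$ with one token, places $\pl{go}_i$, and the transitions $\pl{go}+\hat b_i\to\pl{go}_i$, $\pl{go}_i+\hat d_{ij}\to\pl{go}_i$ and $\pl{go}_i\to0$.
The new transitions put nothing on old places, so in any skeleton they can be postponed to the end of a firing sequence.
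There they can remove all tokens exactly if the marking reached is bad.
\end{proof}

\begin{lemma}[Ramsey Numbers \cite{ER}]\label{lem:ER}
Let $R(\ell,q)$ be the least $R$ such that every labelling of the $r$-subsets of $[R]$ with $q$ labels is constant on the $r$-subsets of some $\ell$-set.
For fixed $r$ and $\ell$ there is $c$ with $R(\ell,q)\le\exp^{(r-1)}(q^c)$ for all $q\ge2$, where $\exp(x)=2^x$.
\end{lemma}

\section{Relations between runs}\label{sec:runs}

A \emph{vector addition system with states} (VASS) of dimension $d$ is a finite directed multigraph whose edges $e$ have effects $\Delta(e)\in\mathbb Z^d$, together with a source and a target configuration.
A \emph{run} follows a path and adds the effects to a counter vector, which must stay in $\Nat^d$.
We record it as a sequence of \emph{steps} $(m,e)$, where $m$ is the vector before the edge $e$.
It is \emph{complete} if it leads from the source to the target.
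The vector $\Psi(\rho)$ counts how often the run $\rho$ uses each edge.

We regard a P/T net as a VASS with one central state.
Each transition $t$ becomes a cycle of two edges through a private state, with effects $-\mathrm{pre}(t)$ and $\mathrm{post}(t)$.
The source is the initial marking and the target is the empty marking, both at the central state.

\begin{definition}[Embedding]
For complete runs, $\rho\emb\sigma$ holds if the steps $(m,e)$ of $\rho$ can be matched, in order, with distinct steps $(m',e)$ of $\sigma$ such that $m\le m'$.
We then say that $\sigma$ lies \emph{above} $\rho$.
\end{definition}

The images of two runs under a morphism are again related by $\emb$ if the runs are.

\begin{lemma}[Amalgamation {\cite{Jan,Ler11}, \cite[Section 5.1]{LS15}}]\label{lem:amal}
Every complete run lies above one of finitely many minimal complete runs.
If the complete runs $\sigma_1,\dots,\sigma_m$ lie above $\rho$, then some complete run $\sigma$ lies above $\rho$ and all $\sigma_i$ and satisfies
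\[\Psi(\sigma)-\Psi(\rho)=\sum_i\bigl(\Psi(\sigma_i)-\Psi(\rho)\bigr).\]
\end{lemma}

The run $\sigma$ inserts into each gap of $\rho$ the segments that $\sigma_1,\dots,\sigma_m$ insert there, one after another.

\begin{definition}[Normal Sequence]
A \emph{sequence} $\xi=G_0e_1G_1\cdots e_\ell G_\ell$ of a VASS consists of edges $e_j$ and of strongly connected graphs $G_j$ whose edges are copies of edges of the VASS.
Each $G_j$ has an entry node, an exit node and constraints $I_j,O_j\in(\Nat\cup\{\omega\})^d$.
A \emph{run of $\xi$} executes $\pi_0e_1\pi_1\cdots e_\ell\pi_\ell$ within $\Nat^d$, where $\pi_j$ is a path from entry to exit of $G_j$, and the vectors before and after $\pi_j$ agree with the finite entries of $I_j$ and $O_j$.

A \emph{solution} $h$ consists of vectors $h_j^{\tin},h_j^{\tout}\in\Nat^d$ that agree with these finite entries, and of multiplicities in $\Nat$ for the edges of each $G_j$.
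The multiplicities must satisfy the flow equations of a path from entry to exit and have total effect $h_j^{\tout}-h_j^{\tin}$, and $h_j^{\tin}-h_{j-1}^{\tout}=\Delta(e_j)$ must hold.
Every run of $\xi$ yields a solution.
\emph{Homogeneous} solutions solve the same equations with all constant terms set to zero.

The sequence is \emph{normal} if it has a run and the following hold.
\begin{enumerate}
\item[(N1)] Some homogeneous solution is positive on all edges and at all $\omega$-entries of the constraints.
\item[(N2)] For each $j$ there are a set $J_j$ of coordinates and a labelling of the nodes of $G_j$ by vectors in $\Nat^{J_j}$ that is consistent with the effects. On $J_j$, the entry has label $I_j$ and the exit has label $O_j$.
\item[(N3)] Some cycle $u_j$ at the entry can be executed from $I_j$ and has positive effect on every finite coordinate of $I_j$ outside $J_j$. Some cycle $\bar u_j$ at the exit can be executed backwards from $O_j$ and has negative effect on every finite coordinate of $O_j$ outside $J_j$.
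\end{enumerate}
\end{definition}

Let $F_i$ be the $i$-th function of the fast-growing hierarchy, whose diagonal is the Ackermann function.

\begin{lemma}[Decomposition \cite{LS19}]\label{lem:klm}
For a VASS of dimension $d$ and size $S$, one can compute in time $F_{O(d)}(S)$ finitely many normal sequences whose runs are exactly the complete runs, together with one run of each.
\end{lemma}

In the terms of~\cite{LS19}, (N1) holds because normal sequences are saturated and unbounded, (N2) because they are rigid, and (N3) because they are pumpable.
The set $J_j$ consists of the fixed coordinates with finite constraints.

The next lemma refines Lambert's iteration lemma~\cite{Lam}.
Part (a) is essentially in~\cite{LS15}.
The schedule in part (b), with $N$ rounds of length $O(N)$, is known from termination analysis~\cite{Bra}.

\begin{lemma}[Iteration]\label{lem:iter}
Let $\xi$ be normal.
\begin{enumerate}
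\item[(a)] Any two runs of $\xi$ lie below a common run of $\xi$.
\item[(b)] For every homogeneous solution $h$ there are a solution $h_0$ and a homogeneous solution $h_1$ such that, for all large $N$, some run of $\xi$ yields the solution $h_0+Nh_1+N^2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in all graphs $G_j$ at once and omit the index $j$.
Let $h_0$ come from a run of $\xi$, with path $\pi$ in $G$.
Let $z$ be an arbitrary cycle at the entry.
Choose a multiple $h_+$ of the solution in (N1) that exceeds $\Psi(u)+\Psi(\bar u)+\Psi(z)$ on every edge, and for which $h_+^{\tin}+\Delta(u)$ and $h_+^{\tout}-\Delta(\bar u)$ are positive outside $J$.
This is possible by (N1) and (N3).
By Euler's theorem there is a cycle $w$ at the entry that begins with $z$ and has the multiplicities $h_+-\Psi(u)-\Psi(\bar u)$.
There is also a cycle $w_N$ at the entry with the multiplicities $\Psi(w)+Nh$.

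Let $A$ bound the absolute values of the effects, let $|h|$ be the total multiplicity in $h$, and fix $c\ge\max(2,2A|h|)$.
Consider the path
\[u^{cN}\,(w^{c-1}w_N)^N\,\pi\,\bar u^{cN},\]
started at $h_0^{\tin}+cNh_+^{\tin}+N^2h^{\tin}$.
It corresponds to the solution $h_0+cNh_++N^2h$, so the paths in consecutive graphs fit together and meet the constraints.
It remains to show that the counters stay nonnegative.

Coordinates in $J$ follow the node labels.
Consider a coordinate outside $J$.
The vectors before and after $(w^{c-1}w_N)^N$ are
\[h_0^{\tin}+cN\bigl(h_+^{\tin}+\Delta(u)\bigr)+N^2h^{\tin}
\quad\text{and}\quad
h_0^{\tin}+cN\bigl(h_+^{\tout}-\Delta(\bar u)\bigr)+N^2h^{\tout}.\]
In both, the coordinate is at least $cN$.
Its values between the $N$ factors form an arithmetic progression, so they are at least $cN$ too.
A factor has at most $c|w|+N|h|$ edges, so within it the coordinate is at least $cN/2-Ac|w|$.
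Along $\pi$ it is at least $cN-A|\pi|$, and after $\pi$ it is at least $cN$.
Along $u^{cN}$ it is nonnegative by (N3) if it is finite in $I$.
Otherwise it begins and ends at $cN$ or more, and so stays at least $cN-A|u|$.
The part $\bar u^{cN}$ is symmetric.
This proves (b), with $h_1=ch_+$.

For (a), take $h=0$ and let $z$ contain the paths of both given runs as factors.
Match their steps inside the first copy of $w$, and match each $e_j$ with itself.
In every matched step, each coordinate has the same value as in the given run or tends to infinity with $N$.
\end{proof}

\begin{lemma}[Unbounded Ratios]\label{lem:ratio}
Let $E,E'$ be sets of edges of a VASS of dimension $d$ and size $S$.
Define the \emph{ratio} of a run that uses $x$ edges from $E$ and $y$ edges from $E'$ as $y/(x+1)$.
It is decidable in time $F_{O(d)}(S)$ whether the ratios of the complete runs are unbounded.
If they are, then there is $c$ such that for every $L\ge1$ some complete run of length at most $cL^2$ has ratio at least $L$.
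\end{lemma}

\begin{proof}
Test by linear programming whether some sequence from Lemma~\ref{lem:klm} has a homogeneous solution that uses $E'$ but not $E$.
If so, Lemma~\ref{lem:iter}(b) gives complete runs of length $O(N^2)$ with $x=O(N)$ and $y\ge N^2$.
If not, recall that every solution is the sum of a minimal solution and of minimal nonzero homogeneous solutions, and that there are finitely many of both.
Each homogeneous summand that contributes to $y$ also contributes to $x$, so the ratios are bounded.
\end{proof}

The complete runs above a given run $\rho$ are described by a VASS $V_\rho$ of the same dimension.
Its states additionally record how many steps of $\rho$ have been matched.
To match the next step $(m,e)$, it subtracts $m$, adds $m$ and takes $e$.
Lemma~\ref{lem:ratio} therefore applies to the runs above $\rho$ as well.

\section{Skeletons of equality schemes}\label{sec:eq}

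In this section and the next, $C$ is an equality scheme of degree at most one.
By Lemma~\ref{lem:normal} we assume $\Phi=\{0\}$.

\subsection{Block nets}

We first remove $n$ from the initial marking.
Let $C^+$ be $C$ with empty unary places and with the additional \emph{generator}
\[\pl{gen}(x)\colon\quad 0\to\sum_{\ar(p)=1}\iota(p)\,p(x).\]
Let $U_n^+$ be its unfolding.
Given a folding $f$, call two colours $a,b$ \emph{alike} if $f(p,a)=f(p,b)$ for all unary places $p$.
Their generators have the same effect in $U_n^+/f$, and generators can always be fired first.
Hence:
\begin{quote}
($*$)\quad $f$ fails if and only if $U_n^+/f$ has a complete run that, for each class $Z$ of alike colours, fires generators of colours in $Z$ exactly $|Z|$ times in total.
\end{quote}

\begin{definition}[Layout, Block Net]
A \emph{layout} $W$ is a finite list of disjoint \emph{blocks}.
A block is either a \emph{point}, which has one element, or an \emph{interval}, which is a copy of $(\Nat,<)$.
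The \emph{type} of a tuple of elements records the block of each entry and, for any two entries in the same block, which of $<,=,>$ holds.
The \emph{block net} $N_W$ has a place $(p,\theta)$ for each type $\theta$ of length $\ar(p)$.
It has a transition $(t,\theta)$ for each transition $t$ of $C^+$ and each type $\theta$ of an assignment that satisfies the guard.
The arcs are obtained by restricting $\theta$ to the variables of each atom.
The initial marking is that of $C^+$.
\end{definition}

Each block $X$ has one generator.
We write $g_X(\pi)$ for the number of its firings in a run $\pi$, and $g(\pi)$ for the sum over all blocks.

A \emph{merge} maps the blocks of $W$ to the blocks of $W'$ so that the preimage of a point is empty or a single point.
It acts on types: entries that land in the same block are ordered by the position of their old blocks in $W$, and within an old block as before.
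This preserves equalities and inequalities between entries and commutes with restriction.
Since guards test only equality, a merge is a morphism $N_W\to N_{W'}$.

We need three small layouts.
The net $N_B$ has one interval $B$, the net $N_{Bs}$ has in addition a point $s$, and the net $N_{BX}$ has two intervals $B$ and $X$.
We view $N_B$ as a subnet of the other two.
For a run $\pi$ of any block net, $\bar\pi$ denotes its image under the merge of all blocks into $B$.

\begin{definition}[Standard Folding]
Let $K\ge1$ and $n\ge K(v+1)$.
Divide $[n]$ into $K$ singletons followed by $K$ intervals whose lengths differ by at most one, the longer ones first.
The \emph{standard folding} $f_K$ maps $(p,\bar a)$ to the type of $\bar a$ with respect to this division.
\end{definition}

The number of pieces of $f_K$ depends only on $K$ and $r$.
Let $W_K$ be the layout with $K$ points followed by $K$ intervals.
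Every type of length at most $v$ over $W_K$ occurs in $[n]$.
So $U_n^+/f_K$ is $N_{W_K}$, up to duplicate transitions and isolated places.

\subsection{Pumpable runs}

\begin{definition}[Pumpable Run]
A complete run $\rho$ of $N_B$ is \emph{pumpable} if
\begin{enumerate}
\item[(P1)] some complete run $\sigma\bme\rho$ of $N_{Bs}$ has $g_s(\sigma)=1$, and
\item[(P2)] the ratio $g_X(\tau)/(g_B(\tau)+1)$ is unbounded on the complete runs $\tau\bme\rho$ of $N_{BX}$.
\end{enumerate}
For $\sigma$ as in (P1), the number $g(\sigma)-g(\rho)\ge1$ is called a \emph{period} of $\rho$.
\end{definition}

\begin{lemma}[Inheritance]\label{lem:inherit}
Let $\rho\emb\rho'$ be complete runs of $N_B$.
Then $\rho$ is pumpable if and only if $\rho'$ is, and every period of $\rho$ is a period of $\rho'$.
\end{lemma}

\begin{proof}
Witnesses for $\rho'$ are witnesses for $\rho$, by transitivity.
Conversely, amalgamate a witness for $\rho$ with $\rho'$ by Lemma~\ref{lem:amal}.
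The result lies above $\rho'$.
Its count $g_B$ is larger by the constant $g(\rho')-g(\rho)$, and its count $g_s$ or $g_X$ is unchanged.
\end{proof}

A failure of one sufficiently fine standard folding already produces a pumpable run.

\begin{lemma}[Failure of the Standard Folding]\label{lem:upper}
There is $K$ such that, for all large $n$, if $f_K$ fails on $U_n$ then some pumpable run $\rho$ has $g(\rho)=n$.
\end{lemma}

\begin{proof}
Consider the finitely many minimal complete runs of $N_B$.
Choose $b$ such that, in each of them, the transitions and tokens of all steps together have at most $b$ entries, counted with repetition.
Choose $\lambda\ge0$ that bounds the ratio in (P2) for each of them that violates (P2).
Let $K>b+\lambda(2b+2)$, and let $n$ be so large that $q=\lfloor(n-K)/K\rfloor\ge\max(K,v)$.

If $f_K$ fails, then $N_{W_K}$ has a complete run $\pi$ that fires the generator of each point once and the generator of each interval $q$ or $q+1$ times, with $g(\pi)=n$.
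Fix a minimal run $\rho_0\emb\bar\pi$ and an embedding.
Each step $(m,e)$ of $\rho_0$ is matched with the image of a step $(m',e')$ of $\pi$.
Choose a submarking $m''\le m'$ whose image is exactly $m$.
Call a block \emph{touched} if it occurs in one of these $e'$ or $m''$.
At most $b$ blocks are touched.
Any merge that sends all touched blocks to $B$ sends each $e'$ to $e$ and each $m''$ to $m$.
It therefore sends $\pi$ to a complete run above $\rho_0$.

Since $K>b$, some point is untouched.
Send it to $s$ and all other blocks to $B$.
This shows (P1) for $\rho_0$.
Next send the untouched intervals to $X$ and all other blocks to $B$.
The image $\tau$ of $\pi$ satisfies
\[g_X(\tau)\ge(K-b)q\qquad\text{and}\qquad g_B(\tau)+1\le K+b(q+1)+1\le(2b+2)q .\]
Its ratio exceeds $\lambda$, so $\rho_0$ satisfies (P2).
By Lemma~\ref{lem:inherit}, $\rho=\bar\pi$ is pumpable.
\end{proof}

\subsection{Arbitrary foldings}

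To transfer pumpable runs to an arbitrary folding, we need many copies of $N_{Bs}$ and $N_{BX}$ that share one copy of $N_B$.
Applying Ramsey's theorem once for each copy would give too large a bound, so we apply it only once.
Put $R_k=R\bigl(2v+r,\,k^{2|P|(2r)^r}\bigr)$.

\begin{lemma}[Common Base]\label{lem:base}
Let $f$ be a $k$-folding of $U_n$, and let $Z\subseteq[n]$ with $|Z|\ge R_k$.
There is a morphism $\mu\colon N_B\to U_n^+/f$ that maps the generator to that of a colour in $Z$ and has the following extensions.
\begin{enumerate}
\item[(a)] For every $y\in[n]\setminus Z$, it extends to $N_{Bs}$ so that the generator of $s$ is mapped to $\pl{gen}(y)$.
\item[(b)] For every $Y\subseteq[n]\setminus Z$ with $|Y|\ge R_k$, it extends to $N_{BX}$ so that the generator of $X$ is mapped to that of a colour in $Y$.
\end{enumerate}
All these morphisms preserve the initial marking.
\end{lemma}

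\begin{proof}
Let $R=R_k$ and choose $z_0<\dots<z_{R-1}$ in $Z$.
Let $\mathcal Y$ consist of the empty set, the singletons from (a) and the sets from (b).
For a set $Y$ from (b), choose $y_0<\dots<y_{R-1}$ in $Y$.
For $Y=\{y\}$, put $y_i=y$ for all $i$.

For an $r$-subset $S=\{i_1<\dots<i_r\}$ of $[R]$, let $c(S)$ be the table of all values $f(p,\bar a)$ where $\bar a$ is selected from the list $z_{i_1},\dots,z_{i_r}$.
The table is indexed by $p$ and the selected positions.
Define $c_Y(S)$ in the same way from the list $z_{i_1},\dots,z_{i_r},y_{i_1},\dots,y_{i_r}$, and let $c_\emptyset$ be a constant table of this shape.
Each table has at most $|P|(2r)^r$ entries.

We claim that there is one table $\vartheta$ such that, for every $Y\in\mathcal Y$, there is a set $H_Y\subseteq[R]$ of size $2v+r$ on whose $r$-subsets $c$ equals $\vartheta$ and $c_Y$ is constant.
Otherwise choose for every $\vartheta$ a counterexample $Y(\vartheta)$, and label $S$ with the pair
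\[\bigl(c(S),\;c_{Y(c(S))}(S)\bigr).\]
By the choice of $R$, this labelling is constant on some set of size $2v+r$.
On that set, $c$ has a constant value $\vartheta$ and $c_{Y(\vartheta)}$ is constant, a contradiction.

Given $Y$, represent $B$ by the colours $z_i$ for the first $v$ indices $i$ of $H_Y$.
Represent $X$ by the colours $y_i$ for the next $v$ indices, or $s$ by $y_i$ for the next single index.
A tuple of at most $r$ representatives uses at most $r$ indices.
Fill them up to an $r$-set with some of the last $r$ indices of $H_Y$.
The position of the tuple in the table then depends only on its type.
So $f(p,\bar a)$ depends only on $p$ and the type of $\bar a$.
For tuples within $B$ it is read off from $\vartheta$, and does not depend on $Y$.

Map $(p,\theta)$ to $(p,f(p,\bar a))$, where $\bar a$ is a tuple of representatives of type $\theta$.
Map $(t,\theta)$ to $(t,\alpha)$, where $\alpha$ is an assignment of representatives of type $\theta$.
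Such an assignment exists because each interval has $v$ representatives, and it satisfies the guard because $Y$ and $Z$ are disjoint.
This defines a morphism.
Let $\mu$ be the one for $Y=\emptyset$.
The others agree with $\mu$ on the places of $N_B$, so we may redefine them to agree with $\mu$ on its transitions too.
The initial marking lies on nullary places and is preserved.
\end{proof}

\begin{lemma}[Failure of All Small Foldings]\label{lem:lower}
Let $\rho$ be pumpable with period $a$.
There is $\varepsilon>0$ such that $\sk(n)\ge(\log^{(r-1)}n)^\varepsilon$ for all large $n\equiv g(\rho)\pmod a$.
\end{lemma}

\begin{proof}
Let $k\ge2$ and $\kappa=k^{|P|}$.
Let $\sigma$ witness the period $a$.
By (P2) and Lemma~\ref{lem:ratio}, $N_{BX}$ has a complete run $\tau\bme\rho$ with ratio at least $2\kappa$ and length $O(\kappa^2)$.
Put $\beta=g_B(\tau)-g(\rho)$ and $\gamma=g_X(\tau)$.
Then $\gamma\ge1$, $\gamma\ge2\kappa\beta$ and $\gamma=O(\kappa^2)$.
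We have three runs above $\rho$, which fire the following numbers of additional generators:
\[
\begin{array}{l|ccc}
 & \sigma & \tau & \bar\sigma\\ \hline
\text{in } B & a-1 & \beta & a\\
\text{in the other block} & 1 & \gamma & 0
\end{array}
\]
Suppose that $n\equiv g(\rho)\pmod a$ and
\begin{equation}\label{eq:large}
n\ \ge\ 2\kappa\,\bigl(g(\rho)+a\kappa(R_k+a\gamma)\bigr).
\end{equation}
We show that every $k$-folding $f$ of $U_n$ fails.

Let $Z_0,\dots,Z_m$ be its classes of alike colours, with $Z_0$ a largest one.
Then $m<\kappa$ and $|Z_0|\ge n/\kappa\ge R_k$.
Apply Lemma~\ref{lem:base} to $Z_0$.
For $i\ge1$ write
\[|Z_i|=a\gamma\,u_i+w_i,\qquad 0\le w_i<R_k+a\gamma,\]
with $u_i\in\Nat$, and with $u_i=0$ if $|Z_i|<R_k$.
Take $au_i$ copies of the image of $\tau$ under the extension for $Z_i$, and $w_i$ copies of the image of $\sigma$ under the extension for some colour in $Z_i$.
All these are complete runs of $U_n^+/f$ above $\mu(\rho)$.
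Their amalgamation fires exactly $|Z_i|$ generators from $Z_i$ for each $i\ge1$.
From $Z_0$ it fires
\[D=g(\rho)+\sum_{i\ge1}\bigl(a\beta u_i+(a-1)w_i\bigr)\ \le\ g(\rho)+\frac n{2\kappa}+a\kappa(R_k+a\gamma)\ \le\ \frac n\kappa\ \le\ |Z_0|\]
generators, where we used $\sum_ia\gamma u_i\le n$ and~\eqref{eq:large}.
The deficit
\[|Z_0|-D=n-g(\rho)-a\sum_{i\ge1}\bigl((\beta+\gamma)u_i+w_i\bigr)\]
is a multiple of $a$.
Include $(|Z_0|-D)/a$ copies of $\mu(\bar\sigma)$ in the amalgamation.
Now every class has the required count, and $f$ fails by~($*$).

By Lemma~\ref{lem:ER}, the right side of~\eqref{eq:large} is at most $\exp^{(r-1)}(k^c)$ for a constant $c$ and all $k\ge2$.
The claim follows with $\varepsilon=1/c$, since a $1$-folding is also a $2$-folding.
\end{proof}

\subsection{The gap}

\begin{theorem}[Gap]\label{thm:gap}
Let $C$ be an equality scheme of degree at most one and arity at most $r$, with any invariant on token counts.
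There are $a,K\ge1$ and $\varepsilon>0$ such that each residue class modulo $a$ satisfies one of the following.
\begin{enumerate}
\item[(i)] For all large $n$ in the class, the standard folding $f_K$ proves the invariant.
\item[(ii)] For all large $n$ in the class, $\sk(n)\ge(\log^{(r-1)}n)^\varepsilon$.
\end{enumerate}
After the normalisation of Lemma~\ref{lem:normal}, the invariant is scalable if and only if $N_B$ has no pumpable run.
\end{theorem}

\begin{proof}
Choose a period for each pumpable minimal run of $N_B$, and let $a$ be their product.
By Lemmas~\ref{lem:amal} and~\ref{lem:inherit}, every pumpable run has a period that divides $a$.
If a residue class contains $g(\rho)$ for some pumpable $\rho$, then Lemma~\ref{lem:lower} gives (ii).
Otherwise Lemma~\ref{lem:upper} gives (i).
Let $\varepsilon$ be the least of the finitely many exponents obtained.
\end{proof}

The number of logarithms cannot be reduced, and $\varepsilon$ has to depend on the scheme.
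We show this with shift graphs, whose chromatic numbers are well known~\cite{HE,Lin}.

\begin{proposition}[Tightness]\label{prop:tight}
For all $r,m\ge1$ there is an equality scheme of arity $r$ and degree zero, with a coverability invariant that holds for all $n$, such that $\sk(n)=\Theta\bigl((\log^{(r-1)}n)^{1/m}\bigr)$.
\end{proposition}

\begin{proof}
Put one black token on $\pl{start}$, and take the transitions
\[\pl{start}\to\sum_{i=1}^m2\,p_i(x_1,\dots,x_r),\qquad
\sum_{i=1}^m\bigl(p_i(x_1,\dots,x_r)+p_i(x_2,\dots,x_{r+1})\bigr)\to\pl{bad}.\]
Both guards require consecutive variables to differ.
The invariant is $\pl{bad}=0$.

Let $D_r$ be the digraph on the $r$-tuples over $[n]$ with distinct consecutive entries, with arcs from $(a_1,\dots,a_r)$ to $(a_2,\dots,a_{r+1})$ whenever $a_r\ne a_{r+1}$.
It has no loops.
A $k$-folding labels each vertex $\bar a$ with $(f(p_i,\bar a))_i\in[k]^m$, and it fails exactly if both ends of some arc have the same label.
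Hence $\sk(n)=\lceil\chi(D_r)^{1/m}\rceil$, where $\chi$ is the chromatic number.

We have $\chi(D_1)=n$, and $D_{r+1}$ is the arc graph of $D_r$.
Given a proper labelling of the arcs, label each vertex with the set of labels of its outgoing arcs.
Given a proper labelling of the vertices by bit strings, label each arc with the first position where its ends differ and the bit of its tail there.
Both results are proper, so $\log\chi(D_r)\le\chi(D_{r+1})\le2\lceil\log\chi(D_r)\rceil$ for $n\ge2$.
Thus $\chi(D_r)=\Theta(\log^{(r-1)}n)$.
\end{proof}

\section{Checking scalability}\label{sec:check}

The proof of Lemma~\ref{lem:upper} refers to the minimal runs of $N_B$, but the algorithm does not need to find them.

\begin{theorem}[Decidability]\label{thm:decide}
For equality schemes of degree at most one and invariants on token counts, scalability is decidable and Ackermann-complete.
If the invariant is scalable, one can compute $K$ and $n_0$ such that $f_K$ proves it for all $n\ge n_0$.
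\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal} and build $N_B$, $N_{Bs}$ and $N_{BX}$.
Their sizes, and hence their largest dimension $d$, are elementary in the input.
Decompose $N_B$ by Lemma~\ref{lem:klm}, and let $\rho_\xi$ be the run computed for the sequence $\xi$.
Every complete run belongs to some $\xi$.
By Lemmas~\ref{lem:iter}(a) and~\ref{lem:inherit}, it is pumpable exactly if $\rho_\xi$ is.
By Theorem~\ref{thm:gap}, the invariant is therefore scalable exactly if no $\rho_\xi$ is pumpable.

For $\rho=\rho_\xi$, condition (P1) is a reachability question for the VASS $V_\rho$ built from $N_{Bs}$, with one more bit of state for counting the generator of $s$.
Condition (P2) is decided by Lemma~\ref{lem:ratio} on the VASS $V_\rho$ built from $N_{BX}$.
These systems are large, but their dimension is still at most $d$.
The total time is thus a composition of two functions $F_{O(d)}$ with elementary ones, which is Ackermannian in an elementary function of the input size.

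If all places are nullary, every skeleton is the net itself, and scalability means that no bad marking is reachable.
So the problem is Ackermann-hard by~\cite{CO21,Ler21}.

Finally, let $n_0\ge K(v+1)$.
Consider the VASS that fires the generator of each point of $W_K$ once, then fires the generators of the intervals in cyclic order at least $n_0-K$ times in total, and then runs $N_{W_K}$ without generators.
It has a complete run exactly if $f_K$ fails for some $n\ge n_0$.
Enumerate the pairs $(K,n_0)$ until there is no such run.
For a scalable invariant, this terminates by Theorem~\ref{thm:gap}.
\end{proof}

The last step shows that a single P/T reachability query certifies a scalable invariant for all large $n$.
By comparison, verification itself is undecidable in this class.
This is well known for nets whose tokens carry pairs of names~\cite{Las}, and the construction is short.
Mark a unary place with all colours, and let the net link some of them into a list on a binary place.
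No colour repeats, since each is available once.
The net then simulates a counter machine, representing each counter by a token that moves along the list and testing it for zero by comparison with the first element.
The halting state is reachable in some $U_n$ exactly if the machine halts.

\section{Extension to order, successor and higher degree}\label{sec:ext}

\subsection{Order schemes with a best folding}\label{sec:order}

The \emph{order folding} maps $(p,\bar a)$ to the order type of $\bar a$.

\begin{theorem}[Order Folding]\label{thm:order}
Let $C$ be an order scheme of arity at most $r$.
Suppose that $C$ has degree zero or that $\Phi$ is upward closed.
Then either the order folding proves the invariant for all $n$, or $\sk(n)\ge(\log^{(r-1)}n)^\varepsilon$ for some $\varepsilon>0$ and all large $n$.
It is decidable which case holds.
\end{theorem}

\begin{proof}
Guards depend only on order types, so we can form the block net $N$ of $C$ with one interval and no generator.
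Mark only its nullary places.
Let $N^\omega$ be $N$ with a \emph{supply} transition $0\to(p,\theta)$ for every place with $\ar(p)\ge1$ and $\iota(p)>0$.
It is decidable whether $N^\omega$ reaches a bad marking.
If it does not, the order folding proves the invariant, since $N^\omega$ can produce the initial marking of its skeleton and then copy every firing sequence.

Otherwise fix a firing sequence to a bad marking that starts with $L$ supplies and has no others.
Let $f$ be a $k$-folding with $n\ge R(L+v+r,k^{|P|r^r})$.
The table $c$ from the proof of Lemma~\ref{lem:base} is constant on some set of $L+v+r$ colours.
On the first $L+v$ of them, $f(p,\bar a)$ depends only on $p$ and the order type of $\bar a$.
This gives a morphism $N\to U_n/f$.
Every order type of length between $1$ and $r$ occurs at least $L$ times among these colours.
So the initial marking of $U_n/f$ covers the image of the marking after the supplies, and in degree zero the two are equal.
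In either case the image of the remaining sequence leads to a bad marking.
Lemma~\ref{lem:ER} gives the bound.
\end{proof}

In degree one, no bounded folding is best for all invariants.
Take Example~\ref{ex:ticket} with $j=1$ and the invariant $\ell\cdot\pl{done}\le\pl{job}$.
For large $n$ it is proved by $\ell+2$ groups of nearly equal size.
It needs at least $\ell+1$ pieces, since one pass clears the largest piece of $\pl{job}$.

\subsection{Undecidable cases}

\begin{theorem}[Undecidability]\label{thm:undec}
Scalability is undecidable for each of the following classes, even if the invariant is known to hold for all $n$:
\begin{enumerate}
\item[(a)] successor schemes of arity one and degree zero, with coverability invariants;
\item[(b)] order schemes of arity one and degree one;
\item[(c)] equality schemes of arity two and degree two.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the halting problem for a deterministic counter machine $M$ started with zero counters.
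Its control states are nullary places.
In each case the invariant will be either scalable or false for all large $n$.
We add the promise at the end.

(a) Assume that one counter counts the steps of $M$.
An initial transition puts a token of colour $0$ on a place $c_i$ for each counter.
Instructions are simulated by guards with ${+}{+}$ and $0$, where a decrement requires a nonzero colour.
An increment that would produce $0$ marks $\pl{bad}$ instead.
If $M$ runs forever, every $U_n$ marks $\pl{bad}$.
If $M$ halts and its counters stay at most $T$, fold each colour $x$ to $\min(x,T+2)$.
For $n\ge T+3$, this skeleton follows the computation of $M$ exactly and never marks $\pl{bad}$.

(b) We use abandoned colours as zero tests, as in~\cite{RF}.
The unary places are $\pl{cur}$, $\pl{old}$, the counters $c_i$, and $\pl{todo}$, which is marked with all colours.
A black token on $\pl{start}$ enables $\pl{start}+\pl{todo}(x)\to q_0+\pl{cur}(x)$.
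An instruction $e$ from $q$ to $q'$ has its own nullary place and the transitions
\begin{align*}
q+\pl{cur}(x)+\pl{todo}(y)&\to e+\pl{old}(x)+\pl{cur}(y)\qquad\text{with guard }x<y,\\
e+\pl{old}(x)+\pl{cur}(y)+c_i(x)&\to e+\pl{old}(x)+\pl{cur}(y)+c_i(y),\\
e+\pl{old}(x)&\to q'.
\end{align*}
For a decrement of counter $i$, the first transition also consumes $c_i(x)$.
For an increment it also produces $c_i(y)$.
The second transition exists for every counter that $e$ does not test for zero.
Finally, add $q\to\pl{end}$ for every state $q$, and $\pl{end}+\pl{cur}(x)+c_i(x)\to\pl{end}+\pl{cur}(x)$.
A marking is bad if $\pl{end}$ is marked while $\pl{todo}$ and all $c_i$ are empty.

If $M$ runs forever, $U_n$ reaches a bad marking by simulating $n-1$ steps.
Suppose that $M$ halts after $T$ steps, let $n\ge T+3$, and fold $x$ to $\min(x,T+2)$.
Consider a firing sequence of this skeleton that reaches a bad marking.
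The piece of $\pl{cur}$ never decreases and $\pl{todo}$ is emptied, so $\pl{cur}$ begins by visiting $0,1,\dots,T+1$ in order.
A token left on $c_i$ in a piece $x\le T$ after $\pl{old}(x)$ is consumed can never be removed.
Hence the first $T+1$ instructions move all counter tokens, and their zero tests are correct.
Then $M$ makes $T+1$ steps, a contradiction.

(c) We use the multiplication triples of~\cite{CLLLM}, in the form presented in~\cite{CO22}.
Let $M$ have two counters and empty them before halting.
Take a unary place $p$ with $\iota(p)=1$, a binary place $p'$ with $\iota(p')=2$, and the transitions $p(x)\to z+t$ and $p'(x,y)\to w$.
All other places are nullary.
We may assume that these two transitions fire before all others.
An increment moves a token from $z$ to $c_i$ and a decrement moves it back, so $c_1+c_2+z\le n$.

A zero test of $c_1$ consumes a token from $t$ and passes through four loops.
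They move tokens from $c_2$ to $c_1$, from $z$ to $c_2$, from $c_2$ to $z$, and from $c_1$ to $c_2$.
Each move consumes a token from $w$.
The first two loops make at most $n-c_1$ moves, for the value of $c_1$ before the test, and the last two make at most $n$.
A test with $2n$ moves therefore starts with $c_1=0$, exhausts all loops and restores the counters.
Tests of $c_2$ are symmetric, and the halting state may perform further tests.
A marking is bad if the halting state is marked while $p'$ and $w$ are empty.

At most $n$ tests are possible, and to reach a bad marking they must consume $2n^2$ tokens.
So all of them must be correct.
This argument applies to the ordinary skeleton, which thus proves the invariant if $M$ does not halt.
If $M$ halts, then $U_n$ reaches a bad marking for all large $n$.

For the promise, take the disjoint union with the scheme of Proposition~\ref{prop:tight} for $r=m=1$, and call a marking bad if both of its parts are bad.
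The new invariant holds for all $n$, and the scheme stays in its class.
A folding proves the new invariant exactly if it proves that of one part.
The new skeleton number is therefore $\min(\sk(n),n)$, and scalability is unchanged.
\end{proof}

\section{Conclusion}

For symmetric nets with one colour class, a fixed number of tokens per arc, and invariants on token counts, Table~\ref{tab} shows when the existence of bounded skeleton proofs is decidable.
In the decidable cases, the search over arbitrary partitions reduces to very simple ones.
For equality schemes of degree at most one, it suffices to single out some colours, divide the others evenly, and record order types.
Example~\ref{ex:symmetry} shows that such foldings can prove invariants that symmetry-preserving partition refinement misses.

We have not implemented these foldings, and it would be useful to learn how often a small $K$ suffices on benchmarks.
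We have also not treated several colour classes of independent sizes, or liveness properties, for which the deadlocks studied in~\cite{Fin,WW} matter again.
Finally, we do not know which growth rates of $\sk(n)$ occur above the gap.

\end{document}
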